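\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,cite,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{\mathrm{T}}
\newcommand{\PT}{\mathcal{P}_{\mathrm{T}}}
\newcommand{\PN}{\mathcal{P}_{\mathrm{T}^\perp}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\PC}{\mathcal{P}_{\Omega^\perp}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of Exact Matrix Completion and Robust Principal
Component Analysis by Strongly Convex Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix completion (MC) and robust principal component analysis (RPCA) both ask
for a low-rank matrix of which some entries are missing or wrong. Zhang, Cai,
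Cheng and Zhu showed that the nuclear norm programs for these problems remain
exact after a quadratic term is added, once its parameter $\tau$ passes an
explicit threshold. Their argument imports difficult estimates on dual
certificates. We replace these estimates by one inequality for the sampled
$l_1$ norm, which has a short proof and serves both problems. For MC we obtain
the original threshold under weaker hypotheses. For RPCA we show by an example
that the thresholds first stated are false, and we prove the corrected theorem
with a smaller threshold.
\end{abstract}

\section{Introduction}

A low-rank matrix can often be reconstructed from incomplete or corrupted
entries by convex optimization \cite{CR,CT,CLMW}. Some fast algorithms, such as
singular value thresholding \cite{CCS}, solve a strongly convex perturbation of
the convex problem. The main result of Zhang, Cai, Cheng and Zhu \cite{ZCCZ} is
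that a small perturbation, of explicit size, does not move the solution. This
paper gives a short proof that assumes no earlier recovery theorem.

\subsection{Convex programming}

Let $M=U\Sigma V^*\in\mathbb{R}^{n_1\times n_2}$ have rank $r$, and let $\Omega$
be a uniformly random set of $m$ positions. Put $n=\max(n_1,n_2)$ and
$p=m/(n_1n_2)$. In MC one sees the entries of $M$ on $\Omega$ and minimizes the
nuclear norm among the matrices that agree with them. In RPCA one sees
$D=M+S_0$, where $S_0$ is supported on $\Omega$, and minimizes
$\|L\|_*+\lambda\|S\|_1$ subject to $L+S=D$. Throughout, $\lambda=1/\sqrt n$.

The usual proofs of exactness construct a dual certificate. For MC, Cand\`es and
Tao \cite{CT} expand the least-squares certificate of \cite{CR} in a Neumann
series and estimate its trace moments. Gross \cite{Gross} and Recht \cite{Recht}
obtain a much shorter proof from the golfing scheme, which corrects an
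approximate certificate along independent batches of samples. Recently Hariri
\cite{Hariri}, using cumulants, and Yan et al.\ \cite{Yan}, using U-statistics,
reached the optimal sampling rate under a weaker incoherence condition than the
one used here. For RPCA, the proof in \cite{CLMW} combines golfing, a Neumann
series and a reduction to random signs.

\subsection{Strongly convex programming}

For $\tau>0$, the programs studied in \cite{ZCCZ} are
\begin{equation}\label{mc}
\text{minimize}\quad \|X\|_*+\frac1{2\tau}\|X\|_F^2
\qquad\text{subject to}\quad \PO X=\PO M
\end{equation}
and
\begin{equation}\label{rpca}
\text{minimize}\quad \|L\|_*+\lambda\|S\|_1+\frac1{2\tau}\bigl(\|L\|_F^2+\|S\|_F^2\bigr)
\qquad\text{subject to}\quad L+S=D.
\end{equation}
(The notation is collected in Section~2.) Suppose that $M$ is strongly incoherent
with parameter $\mu_s$ and that $m\ge C\mu_s^2nr\log^6n$. Corollary~1 of
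\cite{ZCCZ} says that, with probability at least $1-n^{-3}$, the unique solution
of \eqref{mc} is $M$ whenever
\begin{equation}\label{tau1}
\tau\ge\frac4p\|\PO M\|_F .
\end{equation}
It is deduced from Theorem~4 there, whose condition, with the denominator
cleared, reads
\begin{equation}\label{tau2}
\tau\bigl(1-\|\mathcal R(UV^*)\|\bigr)\ge\|\mathcal RM\|,
\qquad \mathcal R:=\PN\PO\PT(\PT\PO\PT)^{-1}.
\end{equation}

For \eqref{rpca}, suppose that $M$ is incoherent with parameter $\mu$, that
$\mu r\le\rho_r\min(n_1,n_2)/\log^2n$, and that $m\le\rho_sn_1n_2$, where
$\rho_r,\rho_s$ are small constants. Theorem~6 and Corollary~2 of \cite{ZCCZ}
assert exact recovery, with probability $1-O(n^{-10})$, if
\begin{equation}\label{printed}
\tau\ge\frac{2\|\PC D\|_\infty+\lambda\|\PO(M-S_0)\|_F}{\lambda(1-\lambda)}
\qquad\text{or}\qquad
\tau\ge\frac{2\|D\|_\infty+\frac{\sqrt{15}}3\lambda\|D\|_F}{\lambda(1-\lambda)} .
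\end{equation}
However, the proof of Theorem~5 there omits the factor $\lambda$ in front of
$\|\PC H\|_1$. You, Wan and Liu \cite{YWL} corrected the result and obtained the
threshold
\begin{equation}\label{ywl}
\tau\ge\frac{8\sqrt{15}}{3\lambda}\|D\|_F;
\end{equation}
see also \cite[Section~2]{ZCY}.

\subsection{Contributions and organization}

Our proof rests on one inequality. With high probability, \emph{every} matrix $H$
satisfies
\[
\bigl|\,\|\PO H\|_1-p\|H\|_1\bigr|\le\frac p2\|H\|_1+C_1\sqrt{np}\,\|\PN H\|_* .
\]
The lower bound on $\|\PO H\|_1$ gives MC and the upper bound gives RPCA, each in
a few lines. To prove the inequality, we remove the absolute values from the
entries of $H$ by the contraction principle. What remains is linear in $H$ and
can be split along $\T$ and $\T^\perp$. There is no iteration, sample splitting,
series expansion or reduction to random signs.

For MC we prove that \eqref{tau1} and \eqref{tau2} are each sufficient, with
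$\log n$ in place of $\log^6n$ in the sample size. For RPCA the assertions
\eqref{printed} cannot be proved, since Proposition~\ref{example} refutes both.
We prove \eqref{ywl} with the constant $2$ in place of $8\sqrt{15}/3$, with
$\log n$ in place of $\log^2n$ in the rank condition, and for corruptions whose
values may depend on $\Omega$. We also show that the second threshold in
\eqref{printed} is valid when $\mu r\le\frac14\sqrt{\min(n_1,n_2)}$.

Several ingredients are borrowed. Symmetrization and contraction were used to
sample the $l_1$ norm on a subspace by Talagrand \cite{Tal} (see also \cite{CP}),
and for approximate matrix completion by Negahban and Wainwright \cite{NW}. The
closest estimate that we know is due to Gong, Lai and Ma \cite{GLM}, who bound
the same random process for $H\in\T$ by generic chaining, in a study of nonconvex
RPCA. Arguing directly with feasible perturbations is the null space method
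\cite{RXH}, which Lai and Yin \cite{LY} applied to strongly convex models. What
we add is the inequality for all $H$, with a nuclear norm remainder, and the
observation that it makes certificates unnecessary.

Section~2 fixes the notation and states three general probability inequalities.
Section~3 contains the proofs and the counterexample, and Section~4 concludes.

\section{Preliminaries}

\subsection{Notations}

We assume $n\ge2$ and $r\ge1$, and write $d=\min(n_1,n_2)$. The spectral, nuclear
and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. The norms
$\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The inner product
$\ip XY=\mathrm{trace}(X^*Y)$ is bounded in absolute value by $\|X\|\|Y\|_*$ and
by $\|X\|_\infty\|Y\|_1$. The projection $\PO$ sets the entries outside $\Omega$
to zero, and $\PC=\mathcal I-\PO$.

The matrix $M$ is fixed, $M=U\Sigma V^*$ is its compact singular value
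decomposition, and $E:=UV^*$. Both $M$ and $E$ lie in the space $\T$ of matrices
$UX^*+YV^*$. The orthogonal projections onto $\T^\perp$ and $\T$ are
$\PN H=(I-UU^*)H(I-VV^*)$ and $\PT=\mathcal I-\PN$. For every $H$,
\begin{equation}\label{subgrad}
\|M+H\|_*\ge\|M\|_*+\ip EH+\|\PN H\|_* .
\end{equation}
Indeed, let $U'\Sigma'V'^*$ be the compact singular value decomposition of
$\PN H$. Then $\|E+U'V'^*\|\le1$, and the right side of \eqref{subgrad} equals
$\ip{E+U'V'^*}{M+H}$.

\subsection{Existing results}

We use the incoherence assumption of \cite{CLMW,ZCCZ} for both problems.

\begin{assumption}[Incoherence]\label{inc}
For all $i$ and $j$,
\[
\|U^*e_i\|^2\le\frac{\mu r}{n_1},\qquad
\|V^*e_j\|^2\le\frac{\mu r}{n_2},\qquad
|E_{ij}|\le\sqrt{\frac{\mu r}{n_1n_2}} .
\]
\end{assumption}

Since $\|E\|_F^2=r$, we have $\mu\ge1$. Strong incoherence with parameter
$\mu_s$, in the form of either \cite{CT} or \cite{ZCCZ}, likewise forces
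$\mu_s\ge1$. It gives $\|U^*e_i\|^2\le(r+\mu_s\sqrt r)/n_1$, the analogous bound
for $V$, and $\|E\|_\infty\le\mu_s\sqrt{r/(n_1n_2)}$. Hence it implies
Assumption~\ref{inc} with $\mu=2\mu_s^2$.

Put $\nu:=2\mu r/d$, so that $\nu\ge1/n$. For a position $a=(i,j)$ let
$t_a=\PT(e_ie_j^*)$. Then
\begin{equation}\label{nu}
\|t_a\|_F^2\le\|U^*e_i\|^2+\|V^*e_j\|^2\le\nu,\qquad
\|E\|_\infty\le\sqrt{\nu/n},\qquad
\ip{t_a}X=X_a\quad(X\in\T).
\end{equation}

The following three inequalities are the only results that we quote in the
proofs. None of them concerns low-rank recovery. Below, the $\varepsilon_a$ are
uniform signs, the $\delta_a$ are Bernoulli variables with mean $p$, and all are
independent.

\begin{theorem}[{Contraction principle \cite[Theorem 4.12]{LT}}]\label{contraction}
If $K\subset\mathbb R^N$ is bounded and $\Phi:[0,\infty)\to[0,\infty)$ is convex
and nondecreasing, then
\[
\EE\,\Phi\Bigl(\sup_{x\in K}\Bigl|\sum_a\varepsilon_a|x_a|\Bigr|\Bigr)
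\le\EE\,\Phi\Bigl(2\sup_{x\in K}\Bigl|\sum_a\varepsilon_ax_a\Bigr|\Bigr).
\]
\end{theorem}

\begin{theorem}[{Bernstein's inequality \cite[Theorem 1.4]{Tropp}}]\label{bernstein}
Let $Y_a$ be independent symmetric $k\times k$ matrices with $\EE Y_a=0$,
$\|Y_a\|\le R$ and $\|\sum_a\EE Y_a^2\|\le v$. Then, for $t>0$,
\[
\PP\Bigl(\Bigl\|\sum_aY_a\Bigr\|\ge t\Bigr)\le2k\exp\Bigl(-\frac{t^2/2}{v+Rt/3}\Bigr).
\]
\end{theorem}

\begin{theorem}[{Norm of a sparse sign matrix \cite[Corollary 3.12]{BvH}}]\label{signs}
There is a numerical constant $c>0$ such that the $n_1\times n_2$ matrix
$G=(\varepsilon_a\delta_a)$ satisfies
$\PP(\|G\|\ge3\sqrt{np}+t)\le2ne^{-ct^2}$ for all $t>0$.
\end{theorem}

The last statement is the cited corollary applied to the symmetric matrix
$\left(\begin{smallmatrix}0&G\\G^*&0\end{smallmatrix}\right)$.

\section{Main results}

For each problem we first give a deterministic condition for exact recovery, and
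then verify it for random $\Omega$. Both verifications use Lemma~\ref{key}.

\subsection{Matrix completion}

\begin{theorem}\label{mcdet}
Suppose that
\[
|\ip EH|\le\alpha\|\PN H\|_*\quad\text{and}\quad|\ip MH|\le\beta\|\PN H\|_*
\qquad\text{whenever }\PO H=0.
\]
If $\alpha+\beta/\tau\le1$, then $M$ is the unique solution of \eqref{mc}.
\end{theorem}

\begin{proof}
By \eqref{subgrad}, moving from $M$ to a feasible point $M+H$ raises the
objective by at least
\[
\|\PN H\|_*+\ip EH+\frac1\tau\ip MH+\frac1{2\tau}\|H\|_F^2\ge\frac1{2\tau}\|H\|_F^2.
\qedhere
\]
\end{proof}

Part (a) of the next lemma is due to Cand\`es and Recht \cite{CR}, and we prove
it as in \cite{Gross,Recht}. Part (b) takes the place of the certificates.

\begin{lemma}\label{key}
There are numerical constants $C_0,C_1\ge1$ with the following property. Let
Assumption~\ref{inc} hold, and let $\Omega$ be uniform among the sets of
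$m=pn_1n_2$ positions, where $p\ge C_0\nu\log n$. Then, with probability at least
$1-n^{-11}$,

(a) $\|\PO X\|_F^2\ge\frac p2\|X\|_F^2$ for all $X\in\T$;

(b) $\bigl|\,\|\PO H\|_1-p\|H\|_1\bigr|\le\frac p2\|H\|_1+C_1\sqrt{np}\,\|\PN H\|_*$
for all $H\in\mathbb R^{n_1\times n_2}$.
\end{lemma}

\begin{proof}
We first take $\Omega=\{a:\delta_a=1\}$, and pass to the uniform model at the end.

For (a), consider the operators $Y_aX=(\delta_a-p)\ip{t_a}Xt_a$ on $\T$. By
\eqref{nu}, their sum has quadratic form $\|\PO X\|_F^2-p\|X\|_F^2$, and they
satisfy Theorem~\ref{bernstein} with $R=\nu$ and $v=p\nu$. Taking $t=p/2$ shows
that (a) fails with probability at most $2n^2e^{-p/(10\nu)}$. This is at most
$n^{-30}$ if $C_0$ is large.

The right side of (b) is a norm of $H$. Let $K$ be its unit ball, let
$G=(\varepsilon_a\delta_a)$, and put
\[
Z=\sup_{H\in K}\Bigl|\sum_a(\delta_a-p)|H_a|\Bigr|,\qquad
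W=\sup_{H\in K}|\ip GH| .
\]
Then (b) is the event $Z\le1$. For $\Phi(z)=\max(z-\frac12,0)$ we have
\begin{equation}\label{compare}
\EE\,\Phi(Z)\le\EE\,\Phi\Bigl(2\sup_{H\in K}\Bigl|\sum_a\varepsilon_a\delta_a|H_a|\Bigr|\Bigr)
\le\EE\,\Phi(4W).
\end{equation}
The first step is symmetrization: by Jensen's inequality replace $\delta_a-p$ by
$\delta_a-\delta_a'$, where $\delta'$ is an independent copy of $\delta$; multiply
these symmetric differences by $\varepsilon_a$; and separate the two copies by
convexity. The second step is Theorem~\ref{contraction}, applied for fixed
$\delta$ to the vectors $(2\delta_aH_a)_a$ with $H\in K$.

Since $\ip GH$ is linear in $H$, we may split it:
\[
|\ip GH|=|\ip{\PT G}H+\ip G{\PN H}|\le\|\PT G\|_\infty\|H\|_1+\|G\|\,\|\PN H\|_* .
\]
Thus $W\le\frac18$ as soon as
\begin{equation}\label{two}
\|\PT G\|_\infty\le\frac p{16}\qquad\text{and}\qquad\|G\|\le\frac{C_1}8\sqrt{np}.
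\end{equation}
Each entry $(\PT G)_b=\sum_a\varepsilon_a\delta_a\ip{t_a}{t_b}$ is a sum of
independent centered terms bounded by $\nu$, with total variance
$p\|t_b\|_F^2\le p\nu$. By Theorem~\ref{bernstein} with $k=1$ and a union bound,
the first inequality in \eqref{two} fails with probability at most
$2n^2e^{-p/(600\nu)}\le n^{-30}$ if $C_0$ is large. Since $np\ge\log n$,
Theorem~\ref{signs} shows that the second fails with probability at most
$n^{-30}$ if $C_1$ is large.

Moreover, $\|G\|_\infty\le1$ gives $W\le2/p\le2n^2$ in all cases. So
\eqref{compare} yields
\[
\PP(Z>1)\le2\,\EE\,\Phi(Z)\le2\,\EE\,\Phi(4W)\le16n^2\,\PP(W>\tfrac18)\le32n^{-28}.
\]

Finally, conditioning on $|\Omega|=m$ gives the uniform model. The binomial
variable $|\Omega|$ has mode $m$, so this event has probability at least
$1/(n^2+1)$. Hence in the uniform model (a) or (b) fails with probability at most
$33n^{-28}(n^2+1)\le n^{-11}$.
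\end{proof}

\begin{theorem}\label{mcmain}
Let Assumption~\ref{inc} hold and let $m\ge C\mu nr\log n$, where $C$ is a large
numerical constant. With probability at least $1-n^{-11}$, the matrix $M$ is the
unique solution of \eqref{mc} for every $\tau\ge\frac4p\|\PO M\|_F$, and also for
every $\tau>0$ that satisfies \eqref{tau2}.
\end{theorem}

\begin{proof}
We have $p\ge\frac C2\nu\log n$, so we may work on the event of Lemma~\ref{key}.
Let $\PO H=0$ and write $h=\|\PN H\|_*$. Part (b) gives
$\|H\|_1\le2C_1\sqrt{n/p}\;h$. By \eqref{nu}, for large $C$,
\begin{equation}\label{EH}
|\ip EH|\le\|E\|_\infty\|H\|_1\le2C_1\sqrt{\nu/p}\;h\le h/2 .
\end{equation}
Next, $\PO\PT H=-\PO\PN H$ has Frobenius norm at most $h$. Applying (a) to $M$
and to $\PT H$, we get
\[
|\ip MH|\le\|M\|_F\|\PT H\|_F\le\frac2p\|\PO M\|_F\,h .
\]
Theorem~\ref{mcdet} with $\alpha=\frac12$ and $\beta=\frac2p\|\PO M\|_F$ proves
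the first claim.

For the second, (a) shows that $\PT\PO\PT$ is invertible on $\T$. For $X\in\T$,
the matrix $X+\mathcal RX=\PO(\PT\PO\PT)^{-1}X$ is supported on $\Omega$, and so
is orthogonal to $H$. As $\mathcal RX\in\T^\perp$, this gives
$|\ip XH|\le\|\mathcal RX\|\,h$. Now use Theorem~\ref{mcdet} with
$\alpha=\|\mathcal RE\|$ and $\beta=\|\mathcal RM\|$.
\end{proof}

Taking $\mu=2\mu_s^2$ covers the hypotheses of Corollary~1 and Theorem~4 of
\cite{ZCCZ}. The latter writes \eqref{tau2} as a quotient, which we read as a
threshold only when its denominator $1-\|\mathcal RE\|$ is positive. That this
denominator is positive with high probability is the certificate estimate of
\cite{CT}, through which \cite{ZCCZ} passes from \eqref{tau2} to \eqref{tau1}.
We neither use nor reprove that estimate.

\subsection{The Robust Principal Component Analysis problem}

Now $S_0=D-M$ is supported on $\Omega$. Define
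\[
\tau_0:=\frac1\lambda\max\bigl\{2\|\PC D\|_\infty,\ \|\PO(M-S_0)\|_\infty\bigr\}.
\]

\begin{theorem}\label{rpcadet}
Suppose that $\|E\|_\infty\le\lambda/8$ and that
\begin{equation}\label{small}
\lambda\|\PO H\|_1\le\tfrac18\bigl(\lambda\|H\|_1+\|\PN H\|_*\bigr)\qquad\text{for all }H.
\end{equation}
Then $(M,S_0)$ is the unique solution of \eqref{rpca} for every positive
$\tau\ge\tau_0$.
\end{theorem}

\begin{proof}
The feasible points are $(M+H,S_0-H)$. Since $S_0$ vanishes outside $\Omega$,
\[
\|S_0-H\|_1\ge\|S_0\|_1+\|H\|_1-2\|\PO H\|_1 .
\]
The quadratic part of the objective changes by
$\frac1\tau\ip{M-S_0}H+\frac1\tau\|H\|_F^2$. Outside $\Omega$ we have $M-S_0=D$,
so $\tau\ge\tau_0$ gives
\[
\frac1\tau|\ip{M-S_0}H|\le\frac\lambda2\|H\|_1+\lambda\|\PO H\|_1 .
\]
Combine these bounds with \eqref{subgrad} and $|\ip EH|\le\frac\lambda8\|H\|_1$.
The objective rises by at least
\[
\|\PN H\|_*+\frac38\lambda\|H\|_1-3\lambda\|\PO H\|_1+\frac1\tau\|H\|_F^2,
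\]
which is at least $\frac1\tau\|H\|_F^2$ by \eqref{small}.
\end{proof}

\begin{theorem}\label{rpcamain}
There are numerical constants $\rho_r,\rho_s>0$ with the following property. Let
Assumption~\ref{inc} hold with $\mu r\le\rho_rd/\log n$, and let $\Omega$ be
uniform among the sets of $m\le\rho_sn_1n_2$ positions. With probability at least
$1-n^{-11}$, for every $S_0$ supported on $\Omega$ and every positive
$\tau\ge\tau_0$, the pair $(M,S_0)$ is the unique solution of \eqref{rpca}.
\end{theorem}

\begin{proof}
Choose $\rho_s$ so that $3\rho_s\le\frac18$ and $C_1\sqrt{2\rho_s}\le\frac18$.
Since $\nu\log n\le2\rho_r$, we can then choose $\rho_r$ so that
$\nu\le\min(\rho_s,\frac1{64})$ and $C_0\nu\log n\le\rho_s$. By \eqref{nu},
$\|E\|_\infty\le\lambda/8$.

Add random positions to $\Omega$ to obtain a uniform set $\Omega'$ of
$\lceil\rho_sn_1n_2\rceil$ positions. Its sampling ratio lies in
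$[\rho_s,2\rho_s]$, because $1/(n_1n_2)\le\nu\le\rho_s$. Lemma~\ref{key}(b) for
$\Omega'$ gives, for all $H$,
\[
\|\PO H\|_1\le\|\mathcal P_{\Omega'}H\|_1\le3\rho_s\|H\|_1+C_1\sqrt{2\rho_sn}\,\|\PN H\|_* .
\]
Multiplying by $\lambda=1/\sqrt n$ gives \eqref{small}, and
Theorem~\ref{rpcadet} applies.
\end{proof}

To bound $\tau_0$ in terms of the data, apply Lemma~\ref{key}(a) to the
complement of $\Omega$, whose sampling ratio is at least $\frac12$. With
probability at least $1-n^{-11}$ we get $\|M\|_F\le2\|\PC M\|_F\le2\|D\|_F$, and
therefore
\[
|M_{ij}|\le\|U^*e_i\|\,\|M\|\,\|V^*e_j\|\le\frac{2\mu r}{\sqrt{nd}}\|D\|_F .
\]
As $M-S_0=2M-D$, it follows that
\[
\lambda\tau_0\le\|D\|_\infty+\max\Bigl\{\|D\|_\infty,\ \frac{4\mu r}{\sqrt{nd}}\|D\|_F\Bigr\}.
\]
Since $4\mu r/\sqrt{nd}\le2\nu\le1$, we have proved the following.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{rpcamain}, with probability at least
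$1-n^{-10}$, the pair $(M,S_0)$ is the unique solution of \eqref{rpca} whenever
\[
\tau\ge\min\Bigl\{\frac2\lambda\|D\|_F,\ \ \frac2\lambda\|D\|_\infty+\frac{4\mu r}{\sqrt d}\|D\|_F\Bigr\}.
\]
\end{corollary}

The first expression improves \eqref{ywl}. The second shows that the second
threshold in \eqref{printed} is valid when $\mu r\le\sqrt d/4$. The next example
shows that neither threshold in \eqref{printed} is valid in general.

\begin{proposition}\label{example}
Let $n$ be a large multiple of $4$ and let $k=\lceil\log^3n\rceil$. There are an
$n\times n$ matrix $M$ of rank $3$, obeying Assumption~\ref{inc} with
$\mu=O(n/k)$, and a matrix $A$ without zero entries, for which the following
holds. If $(1,1)\in\Omega$ and $S_0=\PO A$, then both thresholds in
\eqref{printed} are $O(1)$, but $(M,S_0)$ solves \eqref{rpca} only if
$\tau\ge\sqrt n/(2k^2)$.
\end{proposition}

\begin{proof}
Let $f_1,f_2,f_3$ be the normalized indicator vectors of the last three quarters
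of $\{1,\dots,n\}$. Define the unit vectors
\[
u=\frac{e_1+\dots+e_k}{\sqrt k},\qquad
x=\frac{e_1}{\sqrt k}+\sqrt{1-\frac1k}\,f_1,\qquad
y=\frac{u-x/k}{\sqrt{1-k^{-2}}} .
\]
Since $\ip ux=1/k$, the vectors $x,y,f_2,f_3$ are orthonormal. Set
\[
E=xf_2^*+f_2x^*+yf_3^*,\qquad w=x+f_2,\qquad M=E+ww^* .
\]
Here $E$ is a partial isometry of rank $3$ with $Ew=E^*w=w$. So
$M=E(E^*E+ww^*)$ is the polar decomposition of $M$, and $E=UV^*$ as the notation
suggests. The entries of $x$ and $y$ are $O(k^{-1/2})$, and those of the $f_i$
are $O(n^{-1/2})$. Hence $\|E\|_\infty=O((kn)^{-1/2})$, and Assumption~\ref{inc}
holds with $\mu=O(n/k)$. Also $M_{11}=1/k$, and every other entry of $M$ is
$O((kn)^{-1/2})$.

Let $A_{11}=-1/k$, and let all other entries of $A$ equal $1/n$. If
$(1,1)\in\Omega$, then $D_{11}=0$, so $\|D\|_\infty=O(\lambda)$. Moreover
$\|M\|_F$ and $\|S_0\|_F$ are $O(1)$. Thus both thresholds in \eqref{printed} are
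$O(1)$.

Suppose that $(M,S_0)$ solves \eqref{rpca}. Every subgradient of the nuclear norm
at $M$ lies in $E+\T^\perp$, so first order optimality gives
\[
E+Q+\tfrac1\tau(M-S_0)=\lambda F\qquad\text{for some }Q\in\T^\perp,\ \|F\|_\infty\le1 .
\]
Pair this identity with $H=ue_1^*$, which lies in $\T$ because
$u\in\mathrm{span}(x,y)$. We have $\|H\|_1=\sqrt k$ and, for large $n$,
\[
\ip{M-S_0}H=k^{-1/2}\bigl(2/k+O(\sqrt{k/n})\bigr)\ge k^{-3/2}.
\]
Therefore $k^{-3/2}/\tau\le(\lambda+\|E\|_\infty)\sqrt k\le2\sqrt{k/n}$, which is
the claim.
\end{proof}

For large $n$ this matrix satisfies $\mu r\le\rho_rn/\log^2n$, whatever the
constant $\rho_r>0$. The event $(1,1)\in\Omega$ has probability $m/n^2$, which
exceeds the permitted $O(n^{-10})$ for every $m\ge1$. Since $\|D\|_F=O(1)$, the
example also shows that the threshold $2\|D\|_F/\lambda$ cannot be lowered in
general by more than a power of $\log n$.

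\section{Conclusion}

Exact recovery by the strongly convex programs for MC and RPCA follows from the
two sides of one inequality for the sampled $l_1$ norm. The same estimates apply
when the quadratic terms are absent. For MC, \eqref{EH} shows that the nuclear
norm rises by at least $\frac12\|\PN H\|_*$, which is positive for feasible
$H\ne0$ by Lemma~\ref{key}(b). For RPCA, \eqref{small} shows that the objective
rises by at least $\frac58\lambda\|H\|_1$. So the argument also proves the
recovery theorems of \cite{CT} and \cite{CLMW} from which \cite{ZCCZ} starts.

The proof does use the entrywise bound on $UV^*$, which \cite{ZCCZ} assumes in
both problems. That bound is known to be unnecessary for nuclear norm completion
\cite{Hariri,Yan}. It would be interesting to know whether a weighted form of
Lemma~\ref{key} can remove it.

\end{document}
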